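\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{informal}{Main result (informal)}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathsf{CB}}(T)}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textup{\textsf{AuditCB}}}
\newcommand{\sqcb}{\textup{\textsf{SquareCB}}}
\newcommand{\explore}{\textup{\textsf{Explore}}}
\newcommand{\exploit}{\textup{\textsf{Exploit}}}
\newcommand{\audit}{\textup{\textsf{Audit}}}
\newcommand{\pis}{\pi^{\star}}
\newcommand{\as}{a^{\star}}
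\newcommand{\lt}{\widetilde{\ell}}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\gt}{\widetilde{g}}

\title{Beyond Regression:\\ The Optimal Rate for Contextual Bandits\\ with Online Classification Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster and Rakhlin (2020) reduced realizable contextual bandits with adversarial contexts to online regression at the optimal $\sqrt T$ rate, and asked whether an online \emph{classification} oracle can do the same. We show that it cannot, and we determine what it can do instead. For proper online classification oracles with square-root regret, the best regret attainable with polynomially many oracle calls is $T^{4/7}$, up to logarithmic factors and the dependence on the number of actions. More generally, oracle regret $n^\gamma$ corresponds exactly to bandit regret $T^{2/(4-\gamma)}$. The upper bound improves on the $T^{2/3}$ rate of uniform exploration and needs no model of the losses, only that the optimal policy belongs to the class. The lower bound is unconditional and survives the addition of an exact offline oracle. When there is a gap between the best and second-best action, a variant of our reduction attains $\sqrt T$ regret from any proper oracle with sublinear regret.
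\end{abstract}

\section{Introduction}

We study which supervised learning problem a contextual bandit algorithm should be built on. General-purpose algorithms reach their hypothesis class through an oracle, and two kinds of oracle are in use. A \emph{regression} oracle predicts the loss of each action. A \emph{classification} oracle chooses among actions directly. Classification asks less of the user, since a good decision rule can be simple even when the losses are complicated or drift over time.

For i.i.d.\ data the choice does not affect the rate: offline oracles of either kind give $\sqrt T$ regret \citep{agarwal2014,simchi2022}. For adversarial contexts, offline optimization is too weak even with full feedback \citep{hazan2016}, and it is natural to assume an online oracle. The \sqcb{} algorithm of \citet{foster2020} shows that online regression suffices for optimal regret under realizability. That paper closes by asking for an optimal algorithm based on either an offline regression oracle or an online classification oracle. The first question was answered, for i.i.d.\ contexts, by \citet{simchi2022}. The second goes back to \citet{agarwal2014}, whose implementation uses online classifiers without a guarantee. To our knowledge, the best guarantee for a black-box online classifier and adversarial contexts has remained the $T^{2/3}$ rate of $\varepsilon$-\textsf{Greedy}.

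This paper answers the second question in the setting of \citet{foster2020}. The right exponent is neither $1/2$ nor $2/3$.

\subsection{Setup}

There are $T$ rounds and $K\ge2$ actions. In round $t$ an adaptive adversary picks a context $x_t\in\mathcal X$ and a distribution for the loss vector $\ell_t\in[0,1]^K$, whose mean we call $f_t$. The learner sees $x_t$, draws an action $a_t$, and observes $\ell_t(a_t)$. Given the past and the adversary's choices, $a_t$ and $\ell_t$ are independent. The learner competes with a class $\Pi$ of policies $\mathcal X\to[K]$.

\begin{assumption}[Policy realizability]\label{ass:real}
There is a fixed $\pis\in\Pi$ such that $\pis(x_t)\in\arg\min_a f_t(a)$ for all $t$.
\end{assumption}

\citet{foster2020} assume that $f_t=f^\star(x_t,\cdot)$ for some $f^\star$ in a class $\mathcal F$, and let $\Pi$ be the greedy policies of $\mathcal F$. We call this \emph{value realizability}. It implies Assumption~\ref{ass:real}. Our upper bounds use only the weaker assumption, and our lower bound satisfies the stronger one. Regret is
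\[
\Reg=\sum_{t=1}^T\ell_t(a_t)-\sum_{t=1}^T\ell_t(\pis(x_t)).
\]

\subsection{Contributions}

An online classification oracle is a full-information learner for $\Pi$ with regret at most $R(n)$ on any $n$ cost-sensitive examples. It is \emph{proper} if it predicts with a distribution over $\Pi$, as exponential weights and follow-the-perturbed-leader do.

\begin{informal}
Fix $K$ and $\gamma\in[1/2,1)$. Consider reductions that make polynomially many calls to a proper online classification oracle with $R(n)\approx n^\gamma$. Under either form of realizability, their optimal worst-case regret is
\[
\widetilde\Theta\big(T^{\frac{2}{4-\gamma}}\big).
\]
For the usual rate $R(n)\approx\sqrt n$, this is $\widetilde\Theta(T^{4/7})$.
\end{informal}

The upper bound (Theorem~\ref{thm:main}) comes from a new reduction, \alg. Like \sqcb, it applies to arbitrary classes, and its guarantee can be stated in terms of the oracle's regret alone. The lower bound (Theorem~\ref{thm:lower}) uses two actions and a class of polylogarithmic complexity. It holds even if the reduction has unlimited computation and is shown the restriction of $\Pi$ to all contexts seen so far. On the same instances \sqcb{} has regret $\widetilde O(\sqrt T)$. Online regression is therefore a strictly stronger primitive for contextual bandits than online and offline classification combined.

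We also show that a uniform gap restores the $\sqrt T$ rate (Section~\ref{sec:gap}), and that \alg{} tolerates unknown misspecification (Section~\ref{sec:ext}).

\subsection{What classification can and cannot do}

The two bounds locate the weakness of classification. It does not lie in exploitation. Suppose that actions are drawn from distributions $p_t$, and put $V=\sum_t1/p_t(\pis(x_t))$. We show how to turn the oracle into a learner whose recommendations have regret of order $\sqrt V$, however slow the oracle's own rate is. Optimal regret would follow if we could keep $V$ of order $T$ at low cost.

This is what the oracle cannot help us do. To explore cheaply one must know where mistakes are cheap. A regression oracle provides this information. For a classification oracle, Assumption~\ref{ass:real} says nothing about it, because a harmless action and a costly one are both simply ``not $\pis$''.

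\subsection{Related work}

\paragraph{Classification oracles.}
\citet{langford2008}, \citet{dudik2011} and \citet{agarwal2014} treat i.i.d.\ data with an offline oracle. For i.i.d.\ contexts and adversarial losses, the rates $T^{3/4}$ \citep{rakhlin2016} and $T^{2/3}$ \citep{syrgkanis2016} were recently improved to $\widetilde O(\sqrt T)$ by \citet{banihashem2026}; see also \citet{buzaglo2026}. These methods rely on a fixed context distribution or on knowing the contexts in advance. \citet{lykouris2018} give black-box reductions from partial to full information for learners with small-loss guarantees. \textsf{EXP4} \citep{auer2002} has optimal regret for arbitrary contexts, but it enumerates $\Pi$.

\paragraph{Regression oracles.}
Beyond \citet{foster2020} and \citet{simchi2022}, see \citet{qin2026} for a recent general treatment of offline regression oracles. All of these works require a model of the mean losses.

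\paragraph{Techniques.}
We borrow several tools. Rewarding a classifier for choosing rarely played actions comes from \citet{dudik2011} and \citet{agarwal2014}. Our pessimistic loss estimate is that of \citet{wang2024}. Freezing a learner until a counterexample appears is classical \citep{littlestone1988}, as are solving games by no-regret play \citep{freund1999} and covering a class by mistake patterns \citep{bendavid2009}. In the lower bound, hiding a good expert behind short-lived ones is in the spirit of \citet{hazan2016}, and the feedback resembles apple tasting \citep{helmbold2000}. The hard oracle uses second-order exponential bets \citep{koolen2015} and the constraint-set reduction of \citet{cutkosky2018}. The new ingredients are the audit, which extracts reliable counterexamples from noisy losses without any margin condition, and the construction of a valid oracle that reveals nothing about the current context.

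\subsection{Additional notation}

For a randomized policy $\pi$, we write $\pi(x)$ for its action distribution at $x$ and $\pi(a\mid x)$ for its entries. Inside inner products, deterministic policies are point masses. Put $\as_t=\pis(x_t)$ and $\delta_t(a)=f_t(a)-\min_{a'}f_t(a')\in[0,1]$. Under Assumption~\ref{ass:real}, $\E[\Reg]=\E\sum_t\delta_t(a_t)$. We write $e_a$ for a standard basis vector, $\one_S$ for the indicator vector of a set $S$, and $w(S)=\sum_{j\in S}w_j$.

\section{The reduction: \alg}\label{sec:alg}

\subsection{Online classification oracles}

An oracle maps each finite sequence of examples $(x,c)\in\mathcal X\times[-1,1]^K$ to a distribution over $\Pi$, which we view as a randomized policy. A \emph{copy} of the oracle is such a sequence, and \emph{updating} the copy appends an example.

\begin{assumption}\label{ass:oracle}
For every $n$ and every sequence $(x_1,c_1),\dots,(x_n,c_n)$, the outputs $\pi_i$ on the first $i-1$ examples satisfy
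\[
\sum_{i=1}^n\ip{\pi_i(x_i)}{c_i}-\min_{\pi\in\Pi}\sum_{i=1}^nc_i(\pi(x_i))\le R(n).
\]
Here $R:[0,\infty)\to[0,\infty)$ is known, concave, nondecreasing, positive on $(0,\infty)$, and $R(n)=o(n)$.
\end{assumption}

Let $M\ge1$ be an integer with $R(M)\le M/(8K)$. By monotonicity and concavity,
\begin{equation}\label{eq:M}
R(m)\le\frac{m+M}{8K}\qquad\text{for all }m\ge0.
\end{equation}
Define
\[
B=\log(32KT^3)+\min\{\log|\Pi|,\;M\log(KT+1)\},
\]
where any known upper bound may be used in place of $\log|\Pi|$. Finally, let $N$ be the least positive integer with
\begin{equation}\label{eq:N}
R(N)+4\sqrt{N\log(16KT^2)}\le\frac{N}{16KT}.
\end{equation}

\subsection{The algorithm}

\alg{} (Algorithm~\ref{alg:main}) keeps two copies of the oracle. The copy \explore{} is followed with a small probability $\alpha$, and its task is to give the optimal action enough probability. The copy \exploit{} is followed almost always and is updated rarely. After each round, the subroutine \audit{} (Algorithm~\ref{alg:audit}) replays the rounds since the last such update. It either certifies that \exploit{} has done well on them, or returns a distribution over its mistakes.

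The one free parameter is $n\in[1,T/2]$, the expected number of uniformly random actions. Set
\begin{equation}\label{eq:params}
\mu=\frac n{KT},\qquad
\alpha=\min\Big\{\frac12,\frac{n\mu}{R(n)}\Big\},\qquad
\eta=\mu\min\Big\{1,\sqrt{\frac{MB}{R(n)}}\Big\},\qquad
\tau=\frac{16B}\eta .
\end{equation}

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State Start two copies \explore{} and \exploit{} of the oracle. Set $E=\emptyset$.
\For{$t=1,\dots,T$}
\State Receive $x_t$. Let $q_t$ and $s_t$ be the action distributions of \explore{} and \exploit{} at $x_t$.
\State Let $A_t=\{a:s_t(a)\ge\frac1{2K}\}$, and let $h_t$ be $s_t$ conditioned on $A_t$.
\State With probability $\mu K$, draw $a_t$ uniformly and call the round a \emph{probe}. With probability $\alpha$, draw $a_t\sim q_t$. Otherwise draw $a_t\sim h_t$. Observe $\ell_t(a_t)$.
\State Let $p_t(a)=\mu+\alpha q_t(a)+(1-\mu K-\alpha)h_t(a)$.
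\State On a probe, update \explore{} with $(x_t,c_t)$, where $c_t(a)=\ell_t(a)\one\{a_t=a\}-\frac{\mu}{Kp_t(a)}$.
\State Set $\lh_t(a)=\frac{\ell_t(a)\one\{a_t=a\}}{p_t(a)}$ and $\lt_t(a)=\lh_t(a)+\frac{\eta}{p_t(a)}$.
\State Add $t$ to $E$, and compute $(\omega,\bar\nu)=\audit(E)$.
\If{$\omega\le1/4$}
\State Draw $(u,a)\sim\bar\nu$, update \exploit{} with $\big(x_u,\frac{e_a}{2Ks_u(a)}\big)$, and set $E=\emptyset$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\audit(E)$}\label{alg:audit}
\begin{algorithmic}[1]
\State Start a fresh copy of the oracle, and start exponential weights on $Z=\{(u,a):u\in E,\ a\in A_u\}$.
\For{$i=1,\dots,N$}
\State Let $\pi_i$ be the copy's policy, and $\nu_i$ the exponential weights distribution (zero outside $Z$).
\State Give each $(u,a)\in Z$ the loss $\pi_i(a\mid x_u)/s_u(a)\in[0,2K]$.
\State Draw $u\in E$ uniformly and update the copy with $(x_u,c)$, where
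$c(a)=\frac1{2K}\big(\frac{\lt_u(a)}\tau-\frac{\nu_i(u,a)}{s_u(a)}\big)$ and $0/0=0$.
\EndFor
\State Let $\bar\pi$ and $\bar\nu$ be the averages of the $\pi_i$ and of the $\nu_i$.
\State \Return $\omega=\min_{(u,a)\in Z}\bar\pi(a\mid x_u)/s_u(a)$ and $\bar\nu$.
\end{algorithmic}
\end{algorithm}

Since $0\le\lt_t(a)\le2/\mu\le\tau$, every cost vector given to the oracle lies in $[-1,1]^K$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:real} and~\ref{ass:oracle}, for every $n\in[1,T/2]$, \alg{} satisfies
\begin{equation}\label{eq:main}
\E[\Reg]\le115\,n+368\,\frac{KT}{n}\Big(\sqrt{MB\cdot R(n)}+MB\Big).
\end{equation}
It makes at most $N+2$ oracle updates per round.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $R(n)=Dn^\gamma$ with $D\ge1$ and fixed $\gamma\in[1/2,1)$, and take $M=\lceil(8KD)^{1/(1-\gamma)}\rceil$. With a suitable $n$, \alg{} makes $\mathrm{poly}(K,D,T)$ oracle calls and has
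\[
\E[\Reg]=O\Big(\big(KT\sqrt{MBD}\big)^{\frac2{4-\gamma}}+\sqrt{KTMB}\Big).
\]
\end{corollary}

To obtain the corollary, let $n$ be the expression inside the $O(\cdot)$. If this exceeds $T/2$, the bound is trivial. A few remarks are in order.
\begin{itemize}
\item With $n$ probes, $\varepsilon$-\textsf{Greedy} has regret $n+\frac{KT}nR(n)$. In effect, Theorem~\ref{thm:main} replaces $R(n)$ by its square root. The exponent drops from $1/(2-\gamma)$ to $2/(4-\gamma)$, which is below $2/3$ for every $\gamma<1$.
\item For a finite class and an oracle with $R(n)=O(\sqrt{n\log|\Pi|})$, the regret is
\[
\widetilde O\big(K^{8/7}T^{4/7}\log^{5/7}|\Pi|+K^{3/2}T^{1/2}\log|\Pi|\big).
\]
\item Unlike \sqcb, the algorithm stores past rounds, and its polynomial overhead is large. We use it to identify the attainable rate and do not propose it as a practical method.
\end{itemize}

\subsection{A minimax view of the audit}\label{sec:overview}

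For a set of rounds $E$ and a randomized policy $\pi$, let
\[
\Gap_E(\pi)=\sum_{u\in E}\ip{\pi(x_u)}{\delta_u},\qquad
\Lt_E(\pi)=\sum_{u\in E}\ip{\pi(x_u)}{\lt_u},\qquad
\kappa(\nu,\pi)=\E_{(u,a)\sim\nu}\Big[\frac{\pi(a\mid x_u)}{s_u(a)}\Big].
\]
The audit approximately solves the game
\[
\max_\pi\min_\nu\ \big\{\kappa(\nu,\pi)-\Lt_E(\pi)/\tau\big\}.
\]
The maximizer looks for a mixture with small estimated loss that imitates \exploit{} on \emph{every} round of $E$. If it succeeds, then $\bar\pi(x_u)$ dominates a constant multiple of $h_u$ for all $u\in E$. Gaps are nonnegative, so \exploit{} has at most a constant times the regret of $\bar\pi$.

If the maximizer fails, the minimizer has found a distribution over \exploit's choices that every good policy mostly avoids. In particular $\pis$ avoids them. One sample from this distribution is a counterexample whose strength depends only on $K$, however small the gaps are. An oracle with sublinear regret can absorb only $O(M)$ such counterexamples. This gives the first of two lemmas. Both hold for any fixed $\pis\in\Pi$, realizable or not.

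\begin{lemma}[Exploitation]\label{lem:exploit}
Run Algorithm~\ref{alg:main} with any $\tau\ge1$, any rule for drawing actions, and any estimates $\lt_t\in[0,\tau]^K$ computed from the observations. Let $v_1,\dots,v_T\ge0$ be random variables. Suppose that with probability at least $1-\frac1{16KT}$,
\begin{equation}\label{eq:valid}
\Gap_E(\pi)\le\Lt_E(\pi)-\Lt_E(\pis)+\frac\tau8+v(E)\qquad\text{for all intervals $E\subseteq[T]$ and all }\pi\in\Pi.
\end{equation}
Then $\E\sum_t\ip{h_t}{\delta_t}\le16M\tau+28\,\E\sum_tv_t$.
\end{lemma}

For our estimates under Assumption~\ref{ass:real}, \eqref{eq:valid} holds with $v_t=2\eta/p_t(\as_t)$. So only the optimal action needs to be explored, and the second lemma shows that it is.

\begin{lemma}[Exploration]\label{lem:explore}
Algorithm~\ref{alg:main} satisfies
\[
\E\sum_{t=1}^T\Big[\ip{q_t}{\delta_t}+\frac\mu{p_t(\as_t)}\Big]\le\frac{R(n)}\mu+\frac n\alpha+\E\sum_{t=1}^T\delta_t(\as_t).
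\]
\end{lemma}

For $R(n)\approx\sqrt n$ and $n\approx T^{4/7}$, the numbers work out as follows. \explore{} has regret about $T^{5/7}$, which is worse than $\varepsilon$-\textsf{Greedy}, but it is followed only with probability $\alpha\approx T^{-1/7}$. It keeps $\sum_t1/p_t(\as_t)$ below about $T^{8/7}$, and \exploit{} pays the square root of this quantity.

\section{Optimality}\label{sec:lower}

We prove the lower bound in a generous model. A \emph{reduction with budget $Q$} is any randomized bandit algorithm with the following access to $\Pi$.
\begin{itemize}
\item It knows $T$, $\mathcal X$, the function $R$, and an upper bound on $\log|\Pi|$.
\item After seeing each context, it may query the oracle on arbitrary sequences of examples. It receives the whole output distribution, with every policy written out explicitly. A sequence of length $m$ costs $m+1$, and the total cost may not exceed $Q$.
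\item In round $t$ it is given the set $\{(\pi(x_1),\dots,\pi(x_t)):\pi\in\Pi\}$ for free.
\end{itemize}
The reduction can thus run many copies, clone and rewind them, replay data and invent costs. By the last item, it can also solve every offline classification problem on the observed contexts exactly. In the setting of Corollary~\ref{cor:rate}, \alg{} has a polynomial budget.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$ such that the following holds. Let $\gamma\in[1/2,1)$, $T\ge2^{24}$ and $Q\in\mathbb N$, and put $D=C\log^3T\cdot\log^2(QT)$. There is a finite context space such that, for every reduction with budget $Q$, one can find
\begin{enumerate}
\item a class $\Pi$ with two actions and $\log|\Pi|\le D$,
\item a proper oracle satisfying Assumption~\ref{ass:oracle} with $R(n)=Dn^\gamma$, and
\item an instance with adaptive contexts that is value-realizable for a class $\mathcal F$ with $|\mathcal F|\le|\Pi|+1$ and greedy policies $\Pi$,
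\end{enumerate}
on which the reduction has
\[
\E[\Reg]\ge\frac1{128}\,T^{\frac2{4-\gamma}}.
\]
\end{theorem}

For polynomial or quasi-polynomial $Q$ we have $D=\mathrm{polylog}(T)$, so Corollary~\ref{cor:rate} is tight up to logarithmic factors. Even for $Q=\exp(T^{o(1)})$ we have $D=T^{o(1)}$. Some limit on $Q$ is needed, since with $(KT)^{O(M)}$ calls one can run \textsf{EXP4} on the experts of Lemma~\ref{lem:cover}. By Theorem~1 of \citet{foster2020}, \sqcb{} has regret $O(\sqrt{DT})$ on these instances with every regression oracle whose regret is $O(\log|\mathcal F|)$.

\paragraph{Where the exponent comes from.}
Take $\gamma=1/2$. The adversary shows $J$ contexts in turn. Each is repeated for $T/J$ rounds, or until the learner tries the risky action. At a random half of the contexts the risky action is costly. At the others it is free, and on a hidden subset $H$ of the free contexts it is better by $\Delta$. We choose $|H|\approx\sqrt J$, small enough for the oracle to ignore, and $\Delta\approx|H|^{-1/2}$, small enough that the losses do not reveal $H$. A learner that cannot predict which contexts are free must pay either $J$ for exploring or $|H|\Delta T/J\approx TJ^{-3/4}$ for not exploring. These balance at $J\approx T^{4/7}$.

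\paragraph{Hiding the optimal policy.}
The difficulty is that the reduction sees the past behavior of every policy, including $H$. If it feeds that pattern to the oracle, the regret bound forces the oracle to start predicting it. We therefore surround $H$ with decoys at every time scale. Each dyadic interval carries a large family of random sparse patterns, of which only a tiny fraction extend to the parent interval. The oracle attends to a pattern only when its input is concentrated on that pattern, and one input can be concentrated on only a few. The reduction is then very unlikely to find a pattern that extends to the present.

\section{On gap-dependent regret bounds}\label{sec:gap}

The lower bound needs contexts where the wrong action is nearly free. Without them, the obstruction disappears. Say that an instance has \emph{uniform gap} $\Delta\in(0,1]$ if $\delta_t(a)\ge\Delta$ for all $t$ and all $a\ne\as_t$.

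\begin{theorem}\label{thm:gap}
Suppose that Assumptions~\ref{ass:real} and~\ref{ass:oracle} hold and the instance has uniform gap $\Delta$. Run \alg{} with $\alpha=0$, $\mu=\min\{1/K,\,32\sqrt{MB/(KT\Delta)}\}$, $\tau=64B/(\mu\Delta)$ and $\lt_t=2\lh_t$. Then
\[
\E[\Reg]\le64\sqrt{KTMB/\Delta}.
\]
\end{theorem}

The oracle's rate enters the regret only through $M$, so every sublinear rate gives $\widetilde O(\sqrt T)$. The exponent is optimal: \citet[Theorem~4]{foster2020} exhibit classes of size $O(\sqrt T)$ with two actions and constant gap on which every algorithm has regret $\Omega(\sqrt T)$.

\section{Extensions}\label{sec:ext}

\subsection{Misspecified classes}

\alg{} needs no change, and no knowledge of the error, when Assumption~\ref{ass:real} fails.

\begin{theorem}\label{thm:misspec}
Under Assumption~\ref{ass:oracle} alone, for every $n\in[1,T/2]$ and every fixed $\pis\in\Pi$, \alg{} satisfies
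\[
\E\sum_{t=1}^T\delta_t(a_t)\le85\,\E\sum_{t=1}^T\delta_t(\pis(x_t))+115\,n+368\,\frac{KT}{n}\Big(\sqrt{MB\cdot R(n)}+MB\Big).
\]
\end{theorem}

In particular, if some policy in $\Pi$ is $\varepsilon$-optimal on average, the extra regret is $O(\varepsilon T)$, with no dependence on $K$.

\subsection{Improper oracles of bounded capacity}

Properness is used once, to apply \eqref{eq:valid} to the mixture $\bar\pi$. It is therefore enough that the oracle competes with $\Pi$ while outputting mixtures over a larger finite class $\Pi'\supseteq\Pi$. Theorems~\ref{thm:main}, \ref{thm:gap} and~\ref{thm:misspec} then hold with $B=\log(32KT^3|\Pi'|)$, by taking the union bound in their proofs over $\Pi'$.

\section{Discussion}

We have determined the optimal dependence on the horizon for reductions from realizable contextual bandits to proper online classification. It lies strictly between the rates of regression and of uniform exploration. Three questions remain open.

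\paragraph{Oblivious contexts.} Our adversary withdraws a context once it has been explored. We do not know the optimal exponent when the contexts are fixed in advance but not revealed.

\paragraph{Other parameters.} The two bounds match in $T$. We do not claim that the dependence on $K$ or $\log|\Pi|$ is optimal.

\paragraph{Overhead.} Can the $T^{4/7}$ rate be reached with a few oracle calls per round and little memory?

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2014)]{agarwal2014} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}, 2014.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Banihashem and Hajiaghayi(2026)]{banihashem2026} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
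\bibitem[Ben-David et~al.(2009)]{bendavid2009} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Buzaglo and Hazan(2026)]{buzaglo2026} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{plg} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cutkosky and Orabona(2018)]{cutkosky2018} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Dud\'ik et~al.(2011)]{dudik2011} M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang. Efficient optimal learning for contextual bandits. \emph{UAI}, 2011.
\bibitem[Foster and Rakhlin(2020)]{foster2020} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
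\bibitem[Freund and Schapire(1999)]{freund1999} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.}, 1999.
\bibitem[Hazan and Koren(2016)]{hazan2016} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Helmbold et~al.(2000)]{helmbold2000} D.~Helmbold, N.~Littlestone, and P.~Long. Apple tasting. \emph{Inf. Comput.}, 2000.
\bibitem[Koolen and van Erven(2015)]{koolen2015} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem[Langford and Zhang(2007)]{langford2008} J.~Langford and T.~Zhang. The epoch-greedy algorithm for multi-armed bandits with side information. \emph{NIPS}, 2007.
\bibitem[Littlestone(1988)]{littlestone1988} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.}, 1988.
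\bibitem[Lykouris et~al.(2018)]{lykouris2018} T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.
\bibitem[Qin and Zhang(2026)]{qin2026} H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem[Rakhlin and Sridharan(2016)]{rakhlin2016} A.~Rakhlin and K.~Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. \emph{ICML}, 2016.
\bibitem[Simchi-Levi and Xu(2022)]{simchi2022} D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 2022.
\bibitem[Syrgkanis et~al.(2016)]{syrgkanis2016} V.~Syrgkanis, H.~Luo, A.~Krishnamurthy, and R.~Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. \emph{NIPS}, 2016.
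\bibitem[Wang et~al.(2024)]{wang2024} L.~Wang, A.~Krishnamurthy, and A.~Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix

\section{Basic technical results}

We use three standard facts. For the first two, see \citet[Theorem~2.2 and Lemma~A.7]{plg}. The third is Markov's inequality for a supermartingale.
\begin{enumerate}
\item[(F1)] Exponential weights over $k$ experts, tuned for $N$ rounds with losses in an interval of length $b$, has regret at most $b\sqrt{N\log k}$ after any number of rounds up to $N$.
\item[(F2)] If $Y_1,\dots,Y_N\in[-2,2]$ are adapted, then $\sum_i(\E_{i-1}Y_i-Y_i)\le\sqrt{8N\log(1/\zeta)}$ with probability at least $1-\zeta$.
\item[(F3)] If $Y_1,\dots,Y_N$ are adapted and $\E_{i-1}e^{Y_i}\le1$, then $\P(\sum_iY_i>B)\le e^{-B}$.
\end{enumerate}

An \emph{expert} is a deterministic rule that maps $x_1,\dots,x_t$ to an action for round $t$. The next lemma is the covering argument of \citet{bendavid2009}.

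\begin{lemma}\label{lem:cover}
There is a set of at most $\min\{|\Pi|,(KT+1)^M\}$ experts such that, for every $\pi\in\Pi$ and every $x_1,\dots,x_T$, one of the experts plays $\pi(x_t)$ in every round $t$.
\end{lemma}

\begin{proof}
The class $\Pi$ itself gives the first bound. For the second, consider the learner that predicts the oracle's most likely action. When this differs from $\pi(x_t)$, it updates the oracle with the cost $c(a)=\one\{a\ne\pi(x_t)\}$. Each update costs the oracle at least $1/2$ and costs $\pi$ nothing. By \eqref{eq:M}, the number $m$ of updates satisfies $m/2\le(m+M)/16$, so $m\le M$. The actions of $\pi$ can thus be reproduced online from a list of at most $M$ pairs (round, correct action). There are at most $(KT+1)^M$ such lists, and each defines an expert.
\end{proof}

\section{Proofs from Sections~\ref{sec:alg} and~\ref{sec:ext}}

Fix $\pis\in\Pi$. Assumption~\ref{ass:real} is not used until the last line of this appendix.

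\begin{lemma}\label{lem:audit}
Conditionally on everything that precedes it, a call to $\audit(E)$ satisfies, with probability at least $1-\frac1{16KT^2}$,
\begin{equation}\label{eq:audit}
\kappa(\bar\nu,\pis)+\frac{\Lt_E(\bar\pi)-\Lt_E(\pis)}\tau\le\omega+\frac18.
\end{equation}
\end{lemma}

\begin{proof}
Averaged over the draw of $u$ in step $i$, the cost of a policy $\pi$ on the $i$th example is
\[
\frac1{2K|E|}\Big(\frac{\Lt_E(\pi)}\tau-\kappa(\nu_i,\pi)\Big).
\]
Apply Assumption~\ref{ass:oracle}, and apply (F2) to the difference between the costs of $\pi_i$ and $\pis$. With the stated probability,
\[
\sum_{i=1}^N\Big[\frac{\Lt_E(\pi_i)-\Lt_E(\pis)}\tau-\kappa(\nu_i,\pi_i)+\kappa(\nu_i,\pis)\Big]\le2KT\Big(R(N)+\sqrt{8N\log(16KT^2)}\Big).
\]
By (F1) and $|Z|\le KT$, we also have $\sum_i\kappa(\nu_i,\pi_i)\le N\omega+2K\sqrt{N\log(KT)}$. Add the two inequalities and divide by $N$. By linearity the left side becomes that of \eqref{eq:audit}, and by \eqref{eq:N} the error terms sum to at most $1/8$.
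\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exploit}]
Let $G$ be the event that \eqref{eq:valid} holds and all $T$ audits satisfy \eqref{eq:audit}. Then $\P(G^c)\le\frac1{8KT}$. Since $\bar\pi$ is a mixture over $\Pi$, inequality \eqref{eq:valid} extends to it. Hence on $G$ every audit satisfies
\begin{equation}\label{eq:both}
\kappa(\bar\nu,\pis)+\frac{\Gap_E(\bar\pi)}\tau\le\omega+\frac14+\frac{v(E)}\tau.
\end{equation}
Both terms on the left are nonnegative. Let $m\le T$ be the number of updates of \exploit, and let $V=\sum_tv_t$. The updates cut $[T]$ into at most $m+1$ intervals, which we call epochs. The policy of \exploit{} is constant during an epoch.

\emph{Regret within an epoch.} Suppose that $G$ holds and an audit returns $\omega>1/4$. For $u\in E$ we have $s_u(A_u)\ge1/2$. So $h_u(a)\le2s_u(a)\le\frac2\omega\bar\pi(a\mid x_u)$ for $a\in A_u$, and $h_u(a)=0$ otherwise. As $\delta_u\ge0$, \eqref{eq:both} gives
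\[
\sum_{u\in E}\ip{h_u}{\delta_u}\le\frac2\omega\Gap_E(\bar\pi)\le2\tau+\frac2\omega\Big(\frac\tau4+v(E)\Big)\le4\tau+8v(E).
\]
Removing the last round of an epoch leaves either the empty set or a set $E$ of this kind. The last round contributes at most $1\le\tau$. Therefore, on $G$,
\begin{equation}\label{eq:epochs}
\sum_{t=1}^T\ip{h_t}{\delta_t}\le5\tau(m+1)+8V.
\end{equation}

\emph{Number of epochs.} Consider an update with $(u,a)\sim\bar\nu$. Round $u$ belongs to the current epoch, so the action distribution of \exploit{} at $x_u$ is still $s_u$. Its cost is exactly $\frac1{2K}$. The cost of $\pis$ has conditional mean $\frac1{2K}\kappa(\bar\nu,\pis)$. Let $\kappa_1,\dots,\kappa_m$ be the values of $\kappa(\bar\nu,\pis)$ at the updates. The decision to update is made before $(u,a)$ is drawn, so Assumption~\ref{ass:oracle} and \eqref{eq:M} yield
\[
\E\sum_{j=1}^m(1-\kappa_j)\le2K\,\E R(m)\le\frac{\E m+M}4.
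\]
Updates occur only when $\omega\le1/4$. On $G$, \eqref{eq:both} then gives $\sum_j\kappa_j\le m/2+V/\tau$. On $G^c$ we have $\sum_j\kappa_j\le2KT$. Thus $\frac12\E m-\E V/\tau-\frac14\le\frac14(\E m+M)$, that is,
\[
\E m\le M+1+4\,\E V/\tau.
\]
Substitute this into \eqref{eq:epochs}, and bound the contribution of $G^c$ by $T\,\P(G^c)\le1$. The result is $5\tau(M+2)+28\,\E V+1\le16M\tau+28\,\E V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Condition on the past and on the adversary's choices in round $t$. The round is a probe with $a_t=a$ with probability $\mu$. So the conditional mean of $\one\{\text{probe}\}\,c_t(a)$ is $\mu\big(f_t(a)-\mu/p_t(a)\big)$. The expected number of probes is $n$. By Assumption~\ref{ass:oracle} and Jensen's inequality,
\[
\mu\,\E\sum_{t=1}^T\Big[\ip{q_t}{f_t}-f_t(\as_t)-\mu\sum_a\frac{q_t(a)}{p_t(a)}+\frac\mu{p_t(\as_t)}\Big]\le R(n).
\]
Now use $\ip{q_t}{f_t}-f_t(\as_t)=\ip{q_t}{\delta_t}-\delta_t(\as_t)$, together with $q_t(a)/p_t(a)\le1/\alpha$ and $\mu KT=n$.
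\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:misspec}]
We first verify \eqref{eq:valid}. For each $a$, the estimate $\lh_t(a)$ has conditional mean $f_t(a)$ and second moment at most $1/p_t(a)$, and $0\le\eta\lh_t(a)\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both variables
\[
Y_t=\pm\eta\big(\lh_t(a)-f_t(a)\big)-\eta^2/p_t(a)
\]
satisfy the hypothesis of (F3). Apply (F3) with both signs, on every interval, to the actions of every expert in Lemma~\ref{lem:cover}. By the choice of $B$, with probability at least $1-\frac1{16KT}$, all intervals $E$ and all $\pi\in\Pi$ satisfy
\[
\Big|\sum_{t\in E}\big(\lh_t-f_t\big)(\pi(x_t))\Big|\le\sum_{t\in E}\frac\eta{p_t(\pi(x_t))}+\frac B\eta.
\]
Use one side for $\pi$ and the other for $\pis$, and recall that $\tau/8=2B/\eta$. This gives \eqref{eq:valid} with $v_t=2\eta/p_t(\as_t)+\delta_t(\as_t)$.

Write $A=\E\sum_t\delta_t(\as_t)$ and $S=\sqrt{MB\cdot R(n)}$. The choices in \eqref{eq:params} ensure
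\[
\frac{\alpha R(n)}\mu\le n,\qquad\frac n\alpha\le2n+\frac{R(n)}\mu,\qquad\eta\le\mu,\qquad\frac{\eta R(n)}\mu\le S,\qquad\frac{MB}\eta\le\frac{MB+S}\mu.
\]
Both terms on the left of Lemma~\ref{lem:explore} are nonnegative, so that lemma gives
\[
\alpha\,\E\sum_t\ip{q_t}{\delta_t}\le2n+A\qquad\text{and}\qquad\E\sum_t\frac\eta{p_t(\as_t)}\le\frac{2S}\mu+2n+A.
\]
Lemma~\ref{lem:exploit} now gives
\[
\E\sum_t\ip{h_t}{\delta_t}\le256\,\frac{MB+S}\mu+56\Big(\frac{2S}\mu+2n+A\Big)+28A.
\]
The probes contribute at most $n$. Adding the contributions of the three components of $p_t$,
\[
\E\sum_t\delta_t(a_t)\le85A+115n+368\,(S+MB)/\mu.
\]
This is Theorem~\ref{thm:misspec}. Under Assumption~\ref{ass:real} we have $A=0$, and Theorem~\ref{thm:main} follows.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

We define a random class, instance and oracle. Every realization satisfies items 1--3 of Theorem~\ref{thm:lower}. It then suffices to bound the average regret of a fixed reduction.

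\subsection{The class and the instance}

Let $J=2^k$ be the largest power of two that is at most $(T/8)^{2/(4-\gamma)}$. Then $J\ge4096$ and $J\ge T^{2/(4-\gamma)}/8$. Set
\[
\epsilon=J^{\gamma-1},\qquad\Delta=\tfrac18J^{-\gamma/2},\qquad r=16QJ^2,\qquad L=\log\big((J+1)r^k\big)+4.
\]

\paragraph{Contexts.} Let $\mathcal X=([J]\times[r])\cup\{\bot\}$. Draw independent uniform keys $\xi_1,\dots,\xi_J\in[r]$ and put $x^{(j)}=(j,\xi_j)$. All other contexts are \emph{dummies}. The actions are $0$ (safe) and $1$ (risky). We identify a set $\pi\subseteq[J]$ with the policy that plays $1$ exactly on $\{x^{(j)}:j\in\pi\}$.

\paragraph{Policies.} Draw independent fair bits $y_1,\dots,y_J$. Given these, draw independent sets $U_1,\dots,U_{r^k}\subseteq\{j:y_j=1\}$, each of which contains each such $j$ independently with probability $\epsilon$. Put $H=U_1$.

For a dyadic interval $I\subseteq[J]$ of length $2^h$, let
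\[
N_I=r^{k-h}\qquad\text{and}\qquad\mathcal S_I=\{U_i\cap I:i\le N_I\}.
\]
The family $\mathcal S_I$ is a set, so it does not record the indices $i$. A \emph{segment} is an element $\sigma\in\mathcal S_I$, tagged with its interval $I$. There are at most $2Jr^k$ segments.

For $j\in[J]$, let $\mathcal D_j$ be the collection of maximal dyadic intervals contained in $[j-1]$. It partitions $[j-1]$ and has at most $k$ members. Define
\[
\Pi_j=\{\pi\subseteq[j]:\pi\cap I\in\mathcal S_I\text{ for all }I\in\mathcal D_j\},\qquad\Pi_{\le j}=\bigcup_{j'\le j}\Pi_{j'},\qquad\Pi=\Pi_{\le J}.
\]
Then $H\in\Pi_J$ and $\log|\Pi|\le\log(2J)+k^2\log r\le D$. The class $\Pi_{\le j}$ is determined by the families $\mathcal S_I$ with $I\subseteq[j-1]$. Moreover,
\begin{equation}\label{eq:restrict}
\{\pi\cap[j]:\pi\in\Pi\}=\Pi_{\le j}.
\end{equation}
To see this, let $\pi\in\Pi_{j'}$ with $j'>j$. Each $I\in\mathcal D_j$ lies in some $I'\in\mathcal D_{j'}$, and $N_{I'}\le N_I$. So $\pi\cap I\in\mathcal S_I$, and hence $\pi\cap[j]\in\Pi_j$.

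\paragraph{Losses.} The safe action always has loss exactly $1/2$. The risky action has an independent Bernoulli loss, with mean $1$ on dummies and mean
\[
f^\star(x^{(j)},1)=\begin{cases}1&\text{if }y_j=0,\\ 1/2&\text{if }y_j=1,\ j\notin H,\\ 1/2-\Delta&\text{if }j\in H.\end{cases}
\]
With ties broken toward the safe action, the greedy policy of $f^\star$ is $H$. Let $\mathcal F$ consist of $f^\star$ and the functions $\one\{a\ne\pi(x)\}$ for $\pi\in\Pi$. This gives item 3.

\paragraph{Adversary.} There are $J$ stages. In stage $j$ the adversary presents $x^{(j)}$ until the learner plays the risky action or $\lfloor T/J\rfloor$ rounds have passed. After stage $J$ it presents $\bot$.

\subsection{The oracle}

The oracle is assembled from one-dimensional learners that stay at zero until they have seen enough gain.

\begin{lemma}\label{lem:bet}
Let $n\ge1$ and $\lambda>0$, and let $\mathcal E\subseteq[\frac1{2n},\frac12]$ satisfy $1\le|\mathcal E|<e^{\lambda/2}$. There is a deterministic rule that chooses a bet $\beta_i\in[0,1]$ from the past gains $g_1,\dots,g_{i-1}\in[-1,1]$, such that for all $m\le n$ and $b\in\{0,1\}$,
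\begin{equation}\label{eq:bet}
\sum_{i\le m}(b-\beta_i)g_i\le b\cdot\min_{\eta\in\mathcal E}\Big(\frac\lambda\eta+\eta\sum_{i\le m}g_i^2\Big)+3ne^{-\lambda/2}.
\end{equation}
The bet is zero as long as all past gains are zero. If $\mathcal E=\{\eta\}$, then $\beta_i>0$ implies $\sum_{i'<i}g_{i'}\ge\lambda/(2\eta)$.
\end{lemma}

\begin{proof}
Define recursively
\[
W_{i,\eta}=\exp\Big(-\lambda+\sum_{i'<i}\big(\eta g'_{i'}-(\eta g'_{i'})^2\big)\Big),\qquad W_i=\sum_{\eta\in\mathcal E}W_{i,\eta},
\]
where $g_i'=\min\{g_i,0\}$ if $W_i>1$, and $g'_i=g_i$ otherwise. Let $\beta_i=0$ if $W_i<e^{-\lambda/2}$, and $\beta_i=\min\{1,W_i\}$ otherwise. The last two claims follow from $|\mathcal E|e^{-\lambda}<e^{-\lambda/2}$ and from $g_i'\le g_i$.

Checking the three ranges of $W_i$ shows that $(b-\beta_i)g_i\le(b-W_i)g_i'+e^{-\lambda/2}$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, we have $W_{i+1,\eta}-W_{i,\eta}\le\eta W_{i,\eta}g'_i$. Summing over $i$ and $\eta$,
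\[
\sum_{i\le m}(b-W_i)g_i'\le b\sum_{i\le m}g_i'-\sum_{\eta\in\mathcal E}\frac{W_{m+1,\eta}}\eta+2n|\mathcal E|e^{-\lambda}.
\]
For $b=0$, drop the sum over $\eta$. For $b=1$, keep one of its terms, and use $W_{m+1,\eta}\ge\log W_{m+1,\eta}$ and $|g_i'|\le|g_i|$.
\end{proof}

The oracle works in phases. For $n=1,2,4,\dots$, phase $n$ handles examples $n$ to $2n-1$ and starts from scratch. If $n>Q$, it runs exponential weights over $\Pi$. No query within the budget reaches such a phase.

Now fix a phase $n\le Q$, and put $\lambda_1=2\log(3QJ)$ and $\lambda_2=5\lambda_1(kL+1)$. The oracle keeps two kinds of bettor from Lemma~\ref{lem:bet}:
\begin{itemize}
\item for each $j\in[J]$, a \emph{point} bettor with $\lambda=\lambda_1$ and $\mathcal E=\{\frac12,\frac14,\dots,\frac1{2n}\}$;
\item for each segment $\sigma$, a \emph{segment} bettor with $\lambda=\lambda_2$ and $\mathcal E=\{\frac1{2n^\gamma}\}$.
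\end{itemize}
Step $i$ of the phase goes as follows.
\begin{enumerate}
\item From the bets, form $z_i\in\mathbb R^J$ with $z_{i,j}=\beta_{i,j}+(1-\beta_{i,j})\sum_{\sigma\ni j}\beta_{i,\sigma}$. Let $j_i$ be the largest index in its support, or $1$ if $z_i=0$.
\item Let $q_i$ be an $\ell_\infty$-nearest point to $z_i$ in the convex hull of $\{\one_\pi:\pi\in\Pi_{\le j_i}\}$. Output a distribution over $\Pi_{\le j_i}$ with mean $q_i$.
\item By the minimax theorem, there is a vector $u_i$ supported on $[j_i]$, with $\|u_i\|_1\le1$, such that
\begin{equation}\label{eq:dual}
\ip{u_i}{z_i-\one_\pi}\ge\|z_i-q_i\|_\infty
\end{equation}
for all $\pi\in\Pi_{\le j_i}$. By \eqref{eq:restrict}, this holds for all $\pi\in\Pi$.
\item Receive the example $(x,c)$. Let $g_i=\frac12(c(0)-c(1))e_j$ if $x=x^{(j)}$, and $g_i=0$ if $x$ is a dummy. Put $\gt_i=(g_i-u_i)/2$, so that $\|\gt_i\|_1\le1$. Give point bettor $j$ the gain $\gt_{i,j}$, and give segment bettor $\sigma$ the gain $\gt_{i,\sigma}=\sum_{j\in\sigma}(1-\beta_{i,j})\gt_{i,j}$.
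\end{enumerate}
All choices in steps 2 and 3 are made by fixed rules that depend only on $z_i$ and $\Pi_{\le j_i}$. The oracle is deterministic and proper.

After $m$ steps of the phase, define the \emph{load} $n_j$ and the \emph{weight} $w_j$ of position $j$ by
\[
n_j=\sum_{i\le m}|\gt_{i,j}|,\qquad w_j=n^{-\gamma}\min\{n_j,\sqrt{n_j}\}.
\]
The weights are nondecreasing in $m$. Call $w\in[0,1]^J$ \emph{admissible} if $\epsilon\sum_jw_j\le1$.

\begin{lemma}\label{lem:oracle}
The oracle has the following properties.
\begin{enumerate}
\item[(a)] The weight vector is always admissible.
\item[(b)] A segment $\sigma$ places a nonzero bet only if the current weights satisfy $w(\sigma)\ge kL+1$.
\item[(c)] Assumption~\ref{ass:oracle} holds with $R(n)=Dn^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The loads sum to at most $n$. Hence $w_j\le n^{1/2-\gamma}\le1$, and
\[
\sum_j\min\{n_j,\sqrt{n_j}\}\le\min\{n,\sqrt{Jn}\}\le n^{2\gamma-1}(Jn)^{1-\gamma}=n^\gamma/\epsilon.
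\]

(b) We claim that for every $j$,
\begin{equation}\label{eq:point}
\sum_{i\le m}(1-\beta_{i,j})\gt_{i,j}\le5\lambda_1n^\gamma w_j.
\end{equation}
If $n_j<1$, the left side is at most $n_j=n^\gamma w_j$. Otherwise choose $\eta\in\mathcal E$ between $\frac1{4\sqrt{n_j}}$ and $\frac1{2\sqrt{n_j}}$. Then \eqref{eq:bet} bounds the left side by $(4\lambda_1+\frac12)\sqrt{n_j}+\frac1J\le5\lambda_1\sqrt{n_j}$.

By \eqref{eq:point}, the cumulative gain of segment $\sigma$ is at most $5\lambda_1n^\gamma w(\sigma)$. A nonzero bet requires a cumulative gain of $\lambda_2n^\gamma$, which proves (b).

(c) Fix $\pi\in\Pi$ and a phase $n\le Q$. By \eqref{eq:dual}, the regret in step $i$ is
\[
2\ip{g_i}{\one_\pi-q_i}\le2\ip{g_i}{\one_\pi-z_i}+2\|z_i-q_i\|_\infty\le4\ip{\gt_i}{\one_\pi-z_i}.
\]
Write $\pi$ as the disjoint union of a collection $\Sigma$ of at most $k$ segments and a set $P$ with $|P|\le1$. By the definition of $z_i$,
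\[
\ip{\gt_i}{\one_\pi-z_i}=-\sum_{j\notin\pi}\beta_{i,j}\gt_{i,j}+\sum_{j\in P}(1-\beta_{i,j})\gt_{i,j}+\sum_\sigma\big(\one\{\sigma\in\Sigma\}-\beta_{i,\sigma}\big)\gt_{i,\sigma}.
\]
Sum over $i\le m$. By \eqref{eq:bet}, the first term contributes at most $3nJe^{-\lambda_1/2}\le1$. By \eqref{eq:point}, the second contributes at most $5\lambda_1n^\gamma$. By \eqref{eq:bet}, the third contributes at most
\[
k\big(2\lambda_2n^\gamma+n^{1-\gamma}\big)+6nJr^ke^{-\lambda_2/2},
\]
and the last summand is at most $1$ because $\lambda_2/2\ge L+\lambda_1$.

So the regret on any prefix of the phase is $O(k\lambda_2n^\gamma)$, where $k\lambda_2=O(\log^3T\cdot\log^2(QT))$. By (F1), the same bound holds in phases $n>Q$. Summing the geometric series over phases proves (c) for a large enough $C$.
\end{proof}

\subsection{The oracle reveals nothing about the present}

We first show that no input is concentrated on many of the sets $U_i$.

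\begin{lemma}\label{lem:few}
With probability at least $1-e^{-J}$, every admissible $w$ has $w(U_i)\ge L$ for fewer than $J$ indices $i$.
\end{lemma}

\begin{proof}
Condition on $y$. Rounding the entries of $w$ down to multiples of $1/J$ preserves admissibility and lowers each $w(U_i)$ by at most $1$. For a fixed admissible $w$,
\[
\E e^{w(U_i)}\le\exp\Big((e-1)\epsilon\sum_jw_j\Big)\le e^2,\qquad\text{so}\qquad\P\big(w(U_i)\ge L-1\big)\le e^{3-L}.
\]
Take a union bound over the at most $(J+1)^J$ rounded vectors and the at most $r^{kJ}$ choices of $J$ distinct indices. The failure probability is at most $\big((J+1)r^ke^{3-L}\big)^J=e^{-J}$.
\end{proof}

The \emph{censored oracle of stage $j$} is the oracle above with two changes. It treats $x^{(j')}$ as a dummy for $j'>j$, and it keeps only the segments whose interval lies in $[j-1]$. By induction on the steps, its vectors $z_i$, $u_i$ and $\gt_i$ are supported on $[j]$, because point bettors beyond $j$ receive zero gains and so bet zero. Its output and its weights therefore depend only on the query, the keys $\xi_1,\dots,\xi_j$, and the families $\mathcal S_I$ with $I\subseteq[j-1]$. Its weights are admissible, by the proof of Lemma~\ref{lem:oracle}(a).

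We compare three experiments, each stopped at the end of stage $J$.
\begin{itemize}
\item The \emph{real} experiment is the one defined above.
\item In the \emph{null} experiment, the risky loss has mean $1/2$ whenever $y_j=1$. At most one risky loss is observed per stage, and we take it to be $\max\{1-y_j,\zeta_j\}$ for independent fair bits $\zeta_j$.
\item The \emph{ideal} experiment is the null experiment with the queries of stage $j$ answered by the censored oracle of stage $j$.
\end{itemize}
Let $\mathcal G_j$ be generated by the reduction's random seed, the bits $\zeta$, the keys $\xi_{1},\dots,\xi_j$, the bits $y_1,\dots,y_{j-1}$, and the families $\mathcal S_I$ with $I\subseteq[j-1]$. By \eqref{eq:restrict}, the restriction of $\Pi$ that the reduction receives in stage $j$ is $\mathcal G_j$-measurable. By induction, so are all queries, answers and actions of the ideal experiment up to the last action of stage $j$.

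\begin{lemma}\label{lem:couple}
Run the null and ideal experiments with the same randomness. With probability at least $7/8$, their transcripts coincide.
\end{lemma}

\begin{proof}
Consider the first query that the two experiments answer differently, and suppose that it is made in stage $j$. It is also a query of the ideal experiment, in which we compute all probabilities.

One possibility is that the query contains $x^{(j')}$ for some $j'>j$. The key $\xi_{j'}$ is independent of $\mathcal G_j$, and all queries together contain at most $Q$ contexts. So this has probability at most $Q/r$.

Otherwise, consider the phase that produces the answer. The two oracles run identically until some segment $\sigma=U_i\cap I$, with $i\le N_I$ and $I\not\subseteq[j-1]$, places a nonzero bet. Let $w$ be the final weight vector of the censored oracle on this query. By Lemma~\ref{lem:oracle}(b) and monotonicity of the weights, $w(\sigma)\ge kL+1$. Since $w$ is supported on $[j]$, the interval $I$ contains $j$. Then $I\cap[j-1]$ is a union of at most $k$ members of $\mathcal D_j$, each strictly smaller than $I$. As $w_j\le1$, we conclude that
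\begin{equation}\label{eq:bad}
w(U_i\cap I')\ge L\qquad\text{for some }I'\in\mathcal D_j\text{ and some }i\le N_{I'}/r.
\end{equation}

It remains to bound the probability of \eqref{eq:bad}. Fix $s\le Q$, a stage $j$, and $I'\in\mathcal D_j$. Let $F_{s,j}\in\mathcal G_j$ be the event that the $s$th query is made in stage $j$. On this event, let $w$ be its final weight vector, which is $\mathcal G_j$-measurable. For $i\le N_{I'}$, let $\chi_i$ be the indicator that the following all hold:
\begin{itemize}
\item $F_{s,j}$ occurs;
\item $w(U_i\cap I')\ge L$;
\item at most $J$ indices $i'\le N_{I'}$ have $w(U_{i'}\cap I')\ge L$.
\end{itemize}
Then $\sum_i\chi_i\le J\cdot\one\{F_{s,j}\}$.

Now permute the sets $U_1\cap I',\dots,U_{N_{I'}}\cap I'$ among themselves, and leave everything else unchanged. This preserves the joint law. It also fixes every generator of $\mathcal G_j$. Indeed, by maximality of $I'$, a dyadic interval $I''\subseteq[j-1]$ is either disjoint from $I'$ or contained in it, and in the latter case $N_{I''}\ge N_{I'}$. The permutation acts on the $\chi_i$ by relabeling them, so they all have the same mean. Therefore
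\[
\E\sum_{i\le N_{I'}/r}\chi_i\le\frac Jr\,\P(F_{s,j}).
\]
On the event of Lemma~\ref{lem:few}, the third condition holds automatically. Sum over $I'$, $j$ and $s$, using $\sum_j\P(F_{s,j})\le1$. The probability that some query satisfies \eqref{eq:bad} is at most $e^{-J}+QkJ/r$. Finally, $e^{-J}+Q(kJ+1)/r\le1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\rho_j\in\{0,1\}$ indicate that the learner plays the risky action in stage $j$, and put
\[
X_j=\frac12\,\rho_j\one\{y_j=0\}+\frac1{2\epsilon}\,(1-\rho_j)\one\{j\in H\}.
\]
Since $T\ge8J^{2-\gamma/2}$, we have $\Delta\lfloor T/J\rfloor\ge\Delta T/(2J)\ge1/(2\epsilon)$. So in the real experiment, $\sum_t\delta_t(a_t)\ge\sum_jX_j$.

\emph{The ideal experiment.} Here $\rho_j$ is $\mathcal G_j$-measurable. The pair $(y_j,\one\{j\in H\})$ is independent of $\mathcal G_j$ and $X_1,\dots,X_{j-1}$ jointly, because the construction treats different positions independently. We have $\P(y_j=0)=1/2$ and $\P(j\in H)=\epsilon/2$. Whatever the value of $\rho_j$, the variable $X_j$ thus has conditional mean $1/4$ and conditional second moment at most $1/(8\epsilon)$. By Chebyshev's inequality,
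\[
\P\Big(\sum_jX_j<\frac J8\Big)\le\frac{J/(8\epsilon)}{(J/8)^2}=\frac8{J^\gamma}\le\frac18.
\]

\emph{The null experiment.} By Lemma~\ref{lem:couple}, the same event has probability at most $1/4$.

\emph{The real experiment.} Given the class, the instance and the seed, the transcript is a function of $J$ independent bits, namely the risky loss that would be observed in each stage. The function is the same in the real and null experiments, and the laws of the bits differ only for $j\in H$. Each such bit contributes at most $4\Delta^2$ to the Kullback--Leibler divergence. The divergence between the two joint laws is thus at most $4\Delta^2\,\E|H|=2\Delta^2J^\gamma=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Hence $\sum_jX_j\ge J/8$ with probability at least $5/8$ in the real experiment, and
\[
\E[\Reg]=\E\sum_t\delta_t(a_t)\ge\frac{5J}{64}\ge\frac1{128}\,T^{\frac2{4-\gamma}}.
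\]
This expectation includes the draw of the class, the instance and the oracle. Some realization attains the bound. \qed

\section{Proofs from Section~\ref{sec:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If $\mu=1/K$, the claimed bound exceeds $T$, so assume that $\mu<1/K$. Let $\eta=\mu\Delta/4$, so that $\tau=16B/\eta$ and $\lt_t\in[0,\tau]^K$.

For an action $a$, put $Z_t=\lh_t(a)-\lh_t(\as_t)$. Then $|\eta Z_t|\le1$, and $Z_t$ has conditional mean $\delta_t(a)$. Its conditional second moment is at most
\[
\frac2\mu\one\{a\ne\as_t\}\le\frac{2\delta_t(a)}{\mu\Delta}=\frac{\delta_t(a)}{2\eta}.
\]
Hence $Y_t=\eta\big(\delta_t(a)/2-Z_t\big)$ satisfies the hypothesis of (F3). Apply (F3) on every interval to the actions of every expert in Lemma~\ref{lem:cover}. With probability at least $1-\frac1{16KT}$, all intervals $E$ and all $\pi\in\Pi$ satisfy
\[
\Gap_E(\pi)\le2\sum_{t\in E}\big(\lh_t(\pi(x_t))-\lh_t(\as_t)\big)+\frac{2B}\eta.
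\]
This is \eqref{eq:valid} with $v_t=0$. By Lemma~\ref{lem:exploit},
\[
\E[\Reg]\le\mu KT+16M\tau=\mu KT+\frac{1024\,MB}{\mu\Delta}=64\sqrt{KTMB/\Delta}.\qedhere
\]
\end{proof}

\end{document}
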